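\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,xcolor}
\usepackage{algorithm,algpseudocode}
\usepackage{mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newmdenv[hidealllines=true,backgroundcolor=blue!5]{shade}

\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}
\newcommand{\Prob}{\mathcal P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ts}{\tilde s}
\newcommand{\ta}{\tilde a}
\newcommand{\by}{\boldsymbol y}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\per}{per}
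\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diam}{diam}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}

\title{A Separation Principle with an Optimality Gap\\ Independent of the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of steering $N$ noisy agents to $N$ targets. Pezzetti et al.\ bound its optimal cost by an optimal transport problem over single-agent costs-to-go. Both their bound and their policy can miss the optimum by an amount linear in the horizon $T$. We prove a separation principle whose bound is never larger than theirs and which, for every $N$, exceeds the optimal cost per agent by at most $\sqrt{2V}$. Here $V$ is the sensitivity-weighted noise variance accumulated by one agent, so the gap is $\sqrt{2T}$ for unit noise and sensitivity. The result needs independent noise and a Lipschitz-type tracking condition, and neither can be dropped. In our policy, the agents track simulated trajectories that are tied together by a maximum-entropy random matching. Van der Waerden's inequality limits the resulting dependence to one nat per agent. For finite models with polynomially bounded parameters the policy runs in polynomial time, and it is NP-hard to improve the error beyond a constant factor. We also show that, under arbitrary noise correlations, the gap of the original bound is at most $\sqrt{2V\log N}$, with an optimal constant.
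\end{abstract}

\section{Introduction}

Picture a thousand drones that must occupy a thousand observation posts after a long flight in gusty wind. A dispatcher who fixes the posts at take-off makes each drone fight gusts that could have carried it to another post for free. If instead each drone settles wherever it is blown, some posts are claimed twice and others stay empty. A good policy postpones the assignment while keeping a perfect matching within reach. We ask how well this can be done without solving a control problem on the joint state space.

Without noise, postponing is useless: Terpin et al.~\cite{terpin} show that the optimal cost is the optimal transport cost $\K[j_0]$ built from the single-agent cost-to-go $j_0$. With noise, Pezzetti et al.~\cite[Theorem~3.1, Corollary~3.3]{salt} prove that $\K[j_0]$ remains an upper bound, and they base their algorithm SALT on a policy that meets it. Their estimate of the gap adds up the noise amplitudes of all $T$ steps \cite[Theorem~D.4]{salt}, and they list the lack of tightness as a limitation.

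The opposite approach imposes the target distribution only in expectation. This is the fluid relaxation of weakly coupled decision processes \cite{adelman}. It is also a weak transport problem \cite{gozlan}, with a dual theory in terms of target prices \cite{mikami,hernandez}. The relaxation is exact for a continuum of independent agents. Mean-field control theory provides convergence rates in $N$ on a fixed finite state space or a fixed torus \cite{cecchin,daudin,munoz}. Those rates are not uniform over state spaces that grow with $N$, as is needed to hold $N$ well-separated targets. In that regime, agents acting independently may gain nothing over $\K[j_0]$ (Example~\ref{ex:communication}).

In this work we round the relaxation into a feasible $N$-agent policy, at a price per agent that depends only on the noise of one agent. The rounding combines several known ideas. Real agents follow simulated ones, as in Hong et al.~\cite{hong}, where the simulated agents are independent. Ours are correlated through a Gibbs law. A different Gibbs law is used by Munoz~\cite{munoz} to beat independent sampling in dimension one. The entropy estimate for our law is a known consequence of van der Waerden's inequality; see \cite{lsw,aov} for arguments of this kind. Real and simulated noise are joined by Marton's coupling \cite{marton}. Online algorithms for the associated concentration inequalities appear in \cite{etesami}. Our estimate of the gap of $\K[j_0]$ adapts the bound of Russo and Zou~\cite{russo} on selection bias.

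\head{Contributions.}
\begin{enumerate}[leftmargin=16pt,topsep=2pt]
\item We replace $\K[j_0]$ by a bound $\B\le\K[j_0]$ that is within $\sqrt{2V}$ of the optimal cost for every $N$, and we construct a policy that meets it (Theorem~\ref{thm:main}). For fixed $V$, the gap tends to zero when there are $o(N)$ distinct targets.
\item For every noise model, we show that $\K[j_0]$ is within $\sqrt{2V\log N}$ of the optimal cost (Theorem~\ref{thm:salt}). SALT can lose this much asymptotically, even if it reassigns at every step (Example~\ref{ex:walsh}).
\item For finite models we give an efficient implementation (Theorem~\ref{thm:poly}) and a matching hardness result (Theorem~\ref{thm:hard}). With unit noise and sensitivity, the best error attainable in polynomial time is thus $\Theta(\sqrt T)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The guarantee of \cite{salt} is of order $T$.
\end{enumerate}

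\head{Notation.}
Spaces are Polish, problem data are Borel, and $\Prob(X)$ is the set of probability measures on $X$. The optimal transport cost for a cost function $c$ is $\K[c](\mu,\nu)$. The state space has a complete compatible metric $d$, and $W_1=\K[d]$. We write $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy, all in nats, $\TV$ for total variation distance, and $\per$ for the permanent.

\section{Problem setting}

\subsection{Agent-based formulation}

We use the model of \cite{salt}, with state, action and target spaces $S$, $A$ and $Z$. An agent in state $s$ that plays $a$ at time $t$ moves to $f_t(s,a,w)$ and pays $g_t(s,a,w)\in[0,\infty]$, where $w$ is noise. Let $P_t(\cdot\,|\,s,a)$ be the law of the next state and $c_t(s,a)$ the expected stage cost. Given the past of the fleet, agent $i$ moves according to $P_t(\cdot\,|\,s^i_t,a^i_t)$. A \emph{noise model} specifies the joint law of these $N$ moves. They are independent under \emph{individual} noise. Under \emph{local} noise, agents with equal state and action share $w$, and under \emph{global} noise all agents do.

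Fix initial states $\bar s^1,\dots,\bar s^N$ and targets $z^1,\dots,z^N$, with repetitions allowed, and let $\mu$ and $\nu$ be their empirical measures. Let $\mu_t=\frac1N\sum_i\delta_{s^i_t}$, and let $g_T\colon S\times Z\to[0,\infty]$ be the terminal cost.

\begin{shade}
\begin{problem}\label{prob}
Starting from $s_0^i=\bar s^i$, find
\[
J^N=\inf_{\text{policies}}\ \E\Big[\frac1N\sum_{i=1}^N\sum_{t=0}^{T-1}c_t(s^i_t,a^i_t)+\K[g_T](\mu_T,\nu)\Big].
\]
\end{problem}
\end{shade}

Policies observe all agents and may use memory and private randomness. The infimum is the same over deterministic Markov policies \cite[Ch.~8]{bs}. We state all results at time $0$; later starting times follow by shifting the index.

Let $Z_\nu$ be the set of distinct targets, $m=|Z_\nu|$, and $n_z=N\nu(\{z\})$. An \emph{assignment} is a vector $\by\in Z_\nu^N$ in which each $z$ occurs $n_z$ times. A \emph{fractional assignment} is a family $\gamma=(\gamma^i)_{i=1}^N$ in $\Prob(Z_\nu)$ with average $\nu$. By Birkhoff's theorem,
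\begin{equation}\label{eq:birkhoff}
\K[c]\Big(\frac1N\sum_i\delta_{s^i},\nu\Big)=\min_{\by}\frac1N\sum_i c(s^i,y^i)=\min_\gamma\frac1N\sum_i\int c(s^i,z)\dd\gamma^i(z).
\end{equation}

\subsection{Population-based formulation}\label{sec:population}

In \cite[Problem~2]{salt}, the controller instead picks a measure $\lambda_t\in\Prob(S\times A)$ with first marginal $\mu_t$, and may split the mass of an agent. Let $J$ be the value of that problem at $(\mu,\nu)$. We need three facts about it, which hold under the standing assumptions of \cite[Section~2.2, Appendix~A]{salt}: the expected stage cost is $\E\int c_t\dd\lambda_t$, the populations satisfy $\E\mu_{t+1}=\E\int P_t(\cdot\,|\,s,a)\dd\lambda_t(s,a)$, and $J\le J^N$.

\subsection{Sensitivity and noise level}

The target-conditioned cost-to-go is given by $j_T=g_T$ and
\begin{equation}\label{eq:bellman}
j_t(s,z)=\inf_{a\in A}\Big\{c_t(s,a)+\int j_{t+1}(x,z)\,P_t(\mathrm dx\,|\,s,a)\Big\}.
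\end{equation}
We abbreviate $\K[j_0](\mu,\nu)$ to $\K[j_0]$. The gap estimate of \cite{salt} uses the first of the following two conditions. In both, the $L_t$ are positive constants.

\begin{assumption}[Lipschitz cost-to-go]\label{as:lip}
For $1\le t\le T$ and all $s,\ts,z$, we have $j_t(s,z)\le j_t(\ts,z)+L_t\,d(s,\ts)$.
\end{assumption}

\begin{assumption}[Tracking]\label{as:track}
For all $s,\ts,z$, we have $g_T(s,z)\le g_T(\ts,z)+L_T\,d(s,\ts)$. For each $t<T$ there is a Borel map $\alpha_t\colon S\times S\times A\to A$ such that, for all $s,\ts,\ta$, the action $a=\alpha_t(s,\ts,\ta)$ satisfies
\begin{equation}\label{eq:track}
c_t(s,a)+L_{t+1}W_1\big(P_t(\cdot\,|\,s,a),P_t(\cdot\,|\,\ts,\ta)\big)\le c_t(\ts,\ta)+L_t\,d(s,\ts).
\end{equation}
\end{assumption}

In words, an agent at $s$ can imitate one at $\ts$ for an extra cost of $L_td(s,\ts)$. Conditions of this form underlie bisimulation metrics \cite{ferns}. Backward induction in \eqref{eq:bellman} shows that Assumption~\ref{as:track} implies Assumption~\ref{as:lip} with the same constants.

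Every finite model with finite costs satisfies Assumption~\ref{as:track} for suitable $L_t$. So does every model with Lipschitz data and a noise law that does not depend on the state. If $c_t$, $f_t$ and $g_T$ have Lipschitz constants $\ell_t$, $\beta_t$ and $L_T$ in the state, take $a=\ta$ and $L_t=\ell_t+\beta_tL_{t+1}$.

We measure the noise by
\[
\sigma_t^2=\sup_{s,a}\ \inf_{o\in S}\int d(x,o)^2\,P_t(\mathrm dx\,|\,s,a),
\qquad
V=\sum_{t=0}^{T-1}L_{t+1}^2\sigma_t^2,
\]
and assume throughout that each $\sigma_t$ is finite. For instance, take a rectangular grid with unit moves clipped at the boundary, $g_T=d=\ell_1$ distance, and stage costs that depend only on the action. If each move is corrupted with probability $p$, then $L_t=1$ and $V\le4pT$, whatever the size of the grid.

\section{Separation principle}\label{sec:main}

\head{Law-conditioned single-agent problem.}
We tell an agent only the distribution of its target, and let it choose the target at the end. A \emph{plan} is a law $R$ of $(s_0,a_0,\dots,a_{T-1},s_T,y)$, with $y\in Z_\nu$, under which $s_{t+1}$ has conditional law $P_t(\cdot\,|\,s_t,a_t)$ given $h_t=(s_0,a_0,\dots,s_t,a_t)$. The target $y$ may depend on the whole trajectory. For $s\in S$ and $p\in\Prob(Z_\nu)$, set
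\[
\cost(R)=\E_R\Big[\sum_{t<T}c_t(s_t,a_t)+g_T(s_T,y)\Big],
\qquad
u(s,p)=\inf\{\cost(R): s_0=s,\ y\sim p\}.
\]
This is a single-agent problem, and $u(s,\delta_z)=j_0(s,z)$. Define
\[
U(\gamma)=\frac1N\sum_iu(\bar s^i,\gamma^i),\qquad \U=\inf_\gamma U(\gamma).
\]
The value $\U$ is the relaxation described in the introduction.

\head{The price of coordination.}
Targets drawn independently from the $\gamma^i$ rarely form an assignment. The least dependence per agent that makes them do so is
\[
C(\gamma)=\frac1N\min_\Sigma\KL\big(\Sigma\,\big\|\,\gamma^1\otimes\dots\otimes\gamma^N\big),
\]
where $\Sigma$ ranges over laws on assignments with marginals $\gamma^1,\dots,\gamma^N$. Lemma~\ref{lem:matching} shows that, for every $\gamma$,
\begin{equation}\label{eq:kappa}
C(\gamma)\le\kappa\coloneqq\frac mN\Big(1+\frac12\log\frac Nm\Big)\le1 .
\end{equation}

\begin{shade}
\begin{theorem}[Separation principle, Part I: two-sided bound]\label{thm:main}
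Consider Problem~\ref{prob} with individual noise, under Assumption~\ref{as:track}. Let
\[
\B=\inf_\gamma\Big\{U(\gamma)+\sqrt{2V\,C(\gamma)}\Big\}.
\]
Then
\begin{equation}\label{eq:main}
\U\ \le\ J^N\ \le\ \B\ \le\ \min\Big\{\K[j_0],\ \U+\sqrt{2V\kappa}\Big\}.
\end{equation}
In particular, $\B\le J^N+\sqrt{2V}$ for all $N$, all initial states and all targets.
\end{theorem}
\end{shade}

\head{Discussion.}
Restricting the infimum in $\B$ to deterministic assignments gives $C(\gamma)=0$ and returns exactly the bound $\K[j_0]$ of \cite{salt}. The gap proved there is $\sum_tL_{t+1}D_t$, where $D_t$ is the largest mean distance between two independent successors of a state-action pair. That estimate also applies to $\B$. When $L_t=\sigma_t=D_t=1$ it equals $T$, while \eqref{eq:main} gives $\sqrt{2T}$. Example~\ref{ex:cube} shows that the bounds themselves can be this far apart: there $\K[j_0]=T$ and $\B\le1+\sqrt{2T}$.

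The size of the state space and the range of the costs do not enter the gap, except through $V$. If each target is to receive $k$ agents, the gap is at most $\sqrt{V(2+\log k)/k}$, however many targets there are.

\head{Attaining the bound.}
The upper bound is met by the explicit policy of Section~\ref{sec:algorithm}.

\begin{shade}
\noindent\textbf{Theorem~\ref{thm:main} continued} (Part II: a policy meeting the bound).
\emph{Let $\gamma$ be a fractional assignment, let $R^i$ be plans with $s_0=\bar s^i$ and $y\sim\gamma^i$, and let $\Sigma$ be a law on assignments with marginals $\gamma^i$. The expected cost of Algorithm~\ref{alg} is at most}
\begin{equation}\label{eq:policy}
\frac1N\sum_i\cost(R^i)+\sqrt{\frac{2V}{N}\,\KL\big(\Sigma\,\big\|\,\gamma^1\otimes\dots\otimes\gamma^N\big)} .
\end{equation}
\emph{Hence, for every $\varepsilon>0$, suitable inputs give a cost of at most $\B+\varepsilon$.}
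\end{shade}

\head{The price of committing early.}
Fixing the targets at time $0$ reveals up to $H(\nu)\le\log N$ nats per agent. This quantity plays the role of $\kappa$ for the original bound.

\begin{shade}
\begin{theorem}[Sharp gap of the transport bound]\label{thm:salt}
Under Assumption~\ref{as:lip} and for every noise model,
\[
\K[j_0]-\sqrt{2V\,H(\nu)}\ \le\ \U\ \le\ J^N\ \le\ \K[j_0].
\]
In the resulting bound on $\K[j_0]-J^N$, the constant $2$ cannot be lowered, even for individual noise and under Assumption~\ref{as:track}.
\end{theorem}
\end{shade}

The rightmost inequality is \cite[Corollary~3.3]{salt}.

\head{Implications for the population-based formulation.}
Splitting the mass of an agent does not allow the controller to beat $\U$.

\begin{corollary}\label{cor:population}
We have $\U\le J\le J^N$. Thus \eqref{eq:main} and the inequalities of Theorem~\ref{thm:salt} also hold with $J$ in place of $J^N$.
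\end{corollary}

The proofs for this section are in Appendix~\ref{app:main}.

\section{TRAM: Tracking a RAndom Matching}\label{sec:algorithm}

Given $R^i$ and $\Sigma$ as in Part~II, define the \emph{shadow law} $Q$ as follows. Draw $\by\sim\Sigma$. Then, independently for each $i$, draw a trajectory $(\ts^i_0,\ta^i_0,\dots,\ts^i_T)$ from $R^i(\cdot\,|\,y=y^i)$. We list the random coordinates in the order
\begin{equation}\label{eq:order}
\ta^1_0,\dots,\ta^N_0,\quad \ts^1_1,\dots,\ts^N_1,\quad \ta^1_1,\dots,\ta^N_1,\quad\dots,\quad \ts^1_T,\dots,\ts^N_T,\quad \by .
\end{equation}
The algorithm samples $Q$ in this order. The assignment comes last, so it is never fixed during the run.

\begin{algorithm}[ht]
\caption{TRAM}\label{alg}
\begin{algorithmic}[1]
\Require Shadow law $Q$, tracking maps $\alpha_t$
\State Set $\ts^i_0=\bar s^i$ for all $i$.
\For{$t=0,\dots,T-1$}
\State \textbf{Shadow actions.} Draw $\ta^1_t,\dots,\ta^N_t$ from $Q$, given the earlier coordinates.
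\State \textbf{Tracking.} Each agent plays $a^i_t=\alpha_t(s^i_t,\ts^i_t,\ta^i_t)$. Observe all $s^i_{t+1}$.
\For{$i=1,\dots,N$}
\State Let $q^i_t$ be the law of $\ts^i_{t+1}$ under $Q$, given the earlier coordinates.
\State Take a $W_1$-optimal coupling of $P_t(\cdot\,|\,s^i_t,a^i_t)$ and $q^i_t$.
\State \textbf{Shadow move.} Draw $\ts^i_{t+1}$ from this coupling, given that its first coordinate is $s^i_{t+1}$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\head{Discussion.}
Each shadow, viewed alone, follows its plan exactly, and together the shadows always end in an assignment. They achieve this by having slightly correlated noise, which real agents cannot have. The real agents pay to correct the discrepancy. A step that carries $\iota$ nats of dependence costs at most $L_{t+1}\sigma_t\sqrt{2\iota}$. A budget of one nat, spread over all steps, therefore costs at most $\sqrt{2V}$.

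\head{Computation.}
In a \emph{finite instance}, $S$ and $A$ are finite, the initial states and targets are listed, and $P_t$, $c_t$, $g_T$, $d$, $L_t$, $\alpha_t$ are given explicitly, with finite rational values. Its \emph{scale} is $\bar c=1+\sum_t\max c_t+\max g_T+\diam(S)\sum_tL_t$. Here $\U$ is the value of a linear program, and the conditional laws in Algorithm~\ref{alg} can be taken to be ratios of permanents.

\begin{shade}
\begin{theorem}[Efficient implementation]\label{thm:poly}
For finite instances with individual noise that satisfy Assumption~\ref{as:track}, and for $\varepsilon\in(0,1)$, there is a randomized controller with expected cost at most $\U+\sqrt{2V\kappa}+\varepsilon$. Its total running time is polynomial in the input length and $\bar c/\varepsilon$.
\end{theorem}

\begin{theorem}[Matching hardness]\label{thm:hard}
There is an absolute constant $c_*>0$ with the following property. Fix any $T\ge1$, and consider the instances of Theorem~\ref{thm:poly} with horizon $T$, $L_t=1$, $\sigma_t\le1$ and $\bar c=O(NT^2)$. It is NP-hard to approximate $J^N$ within additive error $c_*\sqrt T$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time controller has expected cost at most $J^N+c_*\sqrt T$ on all these instances.
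\end{theorem}
\end{shade}

Both theorems are proved in Appendix~\ref{app:computation}.

\section{Worst-case examples}\label{sec:examples}

\subsection{Comparison with the transport bound}

Let $S=\{-1,0,1\}^T$, with coordinates indexed from $0$, and let $d(s,z)=g_T(s,z)=\|s-z\|_1$. The terminal cost is thus the $W_1$ distance. All agents start at $0$. The action \emph{wait} is free and leaves the state unchanged. At time $t$, the action \emph{flip} costs $1/T$ and overwrites coordinate $t$ with a fair sign. The noise is individual. Assumption~\ref{as:track} holds with $a=\ta$ and $L_t=1$. Also $\sigma_t=1$, so $V=T$. The targets are the $N$ elements of a multiplicative subgroup $Z_\nu$ of $\{\pm1\}^T$.

Note that $\|s-z\|_1=T-\langle s,z\rangle$ for $s\in S$ and $z\in Z_\nu$. For a fixed target, flipping a zero coordinate does not change the expected terminal cost. Hence $j_t(0,z)=T$, and waiting is the only optimal action at $0$. It follows that $\K[j_0]=T$. Moreover, SALT with exact single-agent values never moves and pays $T$, however often it reassigns.

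Now consider the plan that always flips, reaches a uniform $X\in\{\pm1\}^T$, and picks a nearest target, breaking ties uniformly. Multiplication by an element of $Z_\nu$ preserves the law of $X$, so the chosen target is uniform. By Theorem~\ref{thm:main},
\begin{equation}\label{eq:example}
\U\le1+T-\E\max_{z\in Z_\nu}\langle X,z\rangle,\qquad J^N\le\B\le\U+\sqrt{2T}.
\end{equation}

\begin{example}[A linear gap]\label{ex:cube}
Take $Z_\nu=\{\pm1\}^T$. Then $\U\le1$, and TRAM pays at most $1+\sqrt{2T}$. SALT pays $T$.
\end{example}

\begin{example}[The constant in Theorem~\ref{thm:salt}]\label{ex:walsh}
Let $N$ be a power of two that divides $T$. Let $Z_\nu$ consist of the rows of the $N\times N$ Walsh--Hadamard matrix, each repeated $T/N$ times. These vectors are orthogonal and form a group. As $T\to\infty$, the vector $(\langle X,z\rangle/\sqrt T)_z$ is bounded in $L^2$ and converges in law to $N$ independent standard Gaussians. Their expected maximum is $(1-o(1))\sqrt{2\log N}$ as $N\to\infty$. By \eqref{eq:example},
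\[
\liminf_{N\to\infty}\ \liminf_{T\to\infty}\ \frac{\K[j_0]-J^N}{\sqrt{2V\log N}}\ \ge\ 1 .
\]
\end{example}

\subsection{What the improvement relies on}

\begin{example}[Independent noise]\label{ex:independence}
Remove the action \emph{wait} from Example~\ref{ex:cube} and use local or global noise. All agents then share one trajectory, so $J^N=1+T$, while $\U\le1$ and $V=T$. Thus \eqref{eq:main} fails for both models once $T>2$.
\end{example}

\begin{example}[Communication]\label{ex:communication}
Append to Example~\ref{ex:cube} a free, noiseless step in which each agent writes a label $\ell\in Z_\nu$ into its state. Add $\Lambda\one[\ell\ne z]$ to $g_T$ and $\Lambda\one[\ell\neq\ell']$ to $d$. We still have $V=T$ and $\U\le1$, so $J^N\le1+\sqrt{2T}$ for every $\Lambda>0$.

Suppose that the agents run independent single-agent policies, with expected cost at most $T$. Their labels fail to form an assignment with probability at most $NT/\Lambda$. A product law supported on assignments is a point mass. By compactness, as $\Lambda\to\infty$ the labels therefore equal some fixed assignment $\by$ with probability $1-o(1)$. On this event, and for $\Lambda>2NT$, the terminal cost is $\frac1N\sum_i\|s^i_T-y^i\|_1$. This quantity is at most $2T$, and it has mean $T$ because $\E s_T^i=0$. So independent agents pay at least $T-o(1)$. Conditioning shows that shared randomness drawn in advance does not help.
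\end{example}

\begin{example}[Tracking]\label{ex:tracking}
Let $T\ge2$ and $n=2^{T-1}$. States are $(k,b,x)\in\{1,\dots,n\}\times\{0,1\}\times\{-1,0,1\}^{T-1}$, with metric $T\one[k\ne k']+|b-b'|+\|x-x'\|_1$. Two agents start at each $(k,0,0)$. There is one action, there is no stage cost, and the noise is individual. Step $0$ sets $b$ to a fair bit. Step $t\ge1$ sets $x_t$ to $b$ times a fair sign. The targets are the $n$ vertices $z\in\{\pm1\}^{T-1}$, at cost $\|x-z\|_1$, and $n$ depots $k'$, at cost $T\one[k\neq k']$.

For a vertex and $t\ge1$ we have $j_t=\sum_{1\le\tau<t}|x_\tau-z_\tau|+T-t$, and for a depot $j_t=g_T$. So Assumption~\ref{as:lip} holds with $L_t=1$, which gives $V\le T$. The plan that picks its own depot if $b=0$, and the vertex $x$ if $b=1$, shows that $\U=0$. But with probability $1/4$ both agents of a pair have $b=0$, and then one of them pays at least $T-1$. Hence $J^N\ge(T-1)/8$. Assumption~\ref{as:lip} therefore cannot replace Assumption~\ref{as:track} in Theorem~\ref{thm:main}.
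\end{example}

\section{Conclusion and limitations}

Prescribing a target law to each agent, and coordinating through a random matching, brings the separation bound within $\sqrt{2V}$ of the optimum for any fleet size. The order of this error is optimal among efficient methods, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The improvement uses independent noise, tracking, finite second moments and $N$ targets of equal mass, none of which the population-level upper bound of \cite{salt} requires. We have not shown that the constant $2$ in Theorem~\ref{thm:main}, or the logarithm in $\kappa$, is optimal. Our implementation assumes a known model and relies on permanent approximation, which is slow in practice. We give no learning guarantees and report no experiments.

\appendix

\section{Preliminary lemmata}

The first lemma converts information into displacement. It is a weighted Pinsker inequality in the spirit of \cite{bolley}. Second moments suffice because the conditional law averages to the nominal one.

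\begin{lemma}[Displacement and information]\label{lem:pinsker}
Let $(s,a,x)$ be random, and suppose that the law of $x$ given $(s,a)$ is $P\coloneqq P_t(\cdot\,|\,s,a)$. Let $q$ be the law of $x$ given a $\sigma$-field for which $(s,a)$ is measurable. If $\E\,\KL(q\|P)<\infty$, then
\[
\E\,W_1(q,P)\le\sigma_t\sqrt{2\,\E\,\KL(q\|P)} .
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and a dense sequence in $S$. Let $o=o(s,a)$ be its first point with $\int d(\cdot,o)^2\dd P\le\sigma_t^2+\varepsilon$, and write $\Delta=d(\cdot,o)$. Let $r=\mathrm dq/\mathrm dP$, which exists almost surely. Leaving the common mass of $q$ and $P$ in place and routing the rest through $o$ gives $W_1(q,P)\le\int\Delta\,|r-1|\dd P$.

For $r\ge0$ we have $3(r-1)^2\le(2r+4)(r\log r-r+1)$. Indeed, the right side minus the left vanishes at $r=1$ together with its derivative, and its second derivative is $4(\log r+1/r-1)\ge0$. The Cauchy--Schwarz inequality now yields
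\[
\E\,W_1(q,P)\le\Big(\E\int\Delta^2\,\frac{2r+4}{3}\dd P\Big)^{1/2}\big(\E\,\KL(q\|P)\big)^{1/2}.
\]
Since $o$ is a function of $(s,a)$, the tower property gives $\E\int\Delta^2\dd q=\E\,d(x,o)^2=\E\int\Delta^2\dd P$. The first factor is therefore at most $\sqrt{2(\sigma_t^2+\varepsilon)}$. Let $\varepsilon\downarrow0$.
\end{proof}

Next we prove \eqref{eq:kappa}. We use two classical results. Every doubly stochastic $N\times N$ matrix has permanent at least $N!/N^N$ (van der Waerden's inequality \cite{egorychev,falikman}). A nonnegative matrix with the same support as some doubly stochastic matrix becomes doubly stochastic after a positive rescaling of its rows and columns \cite{sinkhorn}.

For a nonnegative matrix $M$ with $\per M>0$, let $\Pi_M(\rho)=\prod_iM_{i\rho(i)}/\per M$. This is a law on permutations $\rho$ of $\{1,\dots,N\}$.

\begin{lemma}[Weakly dependent assignments]\label{lem:matching}
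Let $\gamma$ be a fractional assignment and $G_{ik}=\gamma^i(\{z^k\})/n_{z^k}$. There is a doubly stochastic $M$ with the same support as $G$ such that $\Pi_M(\rho(i)=k)=G_{ik}$ for all $i,k$, and
\begin{equation}\label{eq:weights}
\sum_{i,k}G_{ik}\log(1/M_{ik})\le N+N\log N .
\end{equation}
The law $\Sigma$ of $\by=(z^{\rho(i)})_i$ under $\Pi_M$ has marginals $\gamma^i$, and $\KL(\Sigma\|\bigotimes_i\gamma^i)\le N\kappa\le N$.
\end{lemma}

\begin{proof}
The matrix $G$ is doubly stochastic, so by Birkhoff's theorem some law on permutations has marginals $G$. Every such law lives on the set $\mathcal S$ of permutations contained in the support of $G$. Each $\rho\in\mathcal S$ is charged by one of these laws: subtract a small multiple of its permutation matrix from $G$ and apply Birkhoff's theorem to the remainder. As $-p\log p$ has infinite slope at $0$, the law of maximal entropy with marginals $G$ charges all of $\mathcal S$. By Lagrange multipliers it equals $\Pi_M$ for some $M$ with the same support as $G$. Rescaling rows and columns does not change $\Pi_M$, so we may take $M$ doubly stochastic.

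Write $G_i$ and $M_i$ for the rows. For $\rho\sim\Pi_M$,
\begin{equation}\label{eq:entropy}
H(\rho)=\log\per M+\sum_{i,k}G_{ik}\log\frac1{M_{ik}}\ \ge\ \log\frac{N!}{N^N}+\sum_iH(G_i)\ \ge\ -N+\sum_iH(G_i),
\end{equation}
where we used van der Waerden's inequality and $\KL(G_i\|M_i)\ge0$. The equality in \eqref{eq:entropy}, together with $H(\rho)\le N\log N$ and $\log\per M\ge-N$, gives \eqref{eq:weights}.

The marginals of $\Sigma$ are $\gamma^i$ by the definition of $G$. Each assignment comes from $\prod_zn_z!$ permutations, so $H(\by)\ge H(\rho)-\sum_z\log n_z!$. Also $\sum_iH(G_i)=\sum_iH(\gamma^i)+\sum_zn_z\log n_z$. Using \eqref{eq:entropy} and $n!\le e\sqrt n\,(n/e)^n$, we obtain
\begin{align*}
\KL\Big(\Sigma\,\Big\|\bigotimes_i\gamma^i\Big)=\sum_iH(\gamma^i)-H(\by)
&\le\sum_z\big(n_z-n_z\log n_z+\log n_z!\big)\\
&\le\sum_z\Big(1+\frac12\log n_z\Big).
\end{align*}
By concavity of the logarithm, the last sum is at most $N\kappa$. Finally $\kappa\le1$, because $1+\frac12\log x\le x$ for $x\ge1$.
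\end{proof}

The last lemma bounds the cost of following the shadows. It allows arbitrary sampling rules, so that it also covers the approximate implementation. We write $P^i_t=P_t(\cdot\,|\,s^i_t,a^i_t)$ and $\tilde P^i_t=P_t(\cdot\,|\,\ts^i_t,\ta^i_t)$. Optimal couplings can be chosen measurably in their marginals \cite[Corollary~5.22]{villani}.

\begin{lemma}[Cost of tracking]\label{lem:tracking}
Assume individual noise and Assumption~\ref{as:track}. Run Algorithm~\ref{alg} with any rules that choose the $\ta^i_t$ and the laws $q^i_t$ from the earlier shadow coordinates and fresh randomness. Then $\ts^i_{t+1}$ has conditional law $q^i_t$, given $q^i_t$ and the earlier shadow coordinates. For any random assignment $\by$, the expected cost of the real agents is at most
\begin{equation}\label{eq:tracking}
\frac1N\sum_i\E\Big[\sum_{t<T}c_t(\ts^i_t,\ta^i_t)+g_T(\ts^i_T,y^i)\Big]+\frac1N\sum_i\sum_{t<T}L_{t+1}\,\E\,W_1(q^i_t,\tilde P^i_t).
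\end{equation}
\end{lemma}

\begin{proof}
Condition on everything up to the actions at time $t$, on the pairs $(s^k_{t+1},\ts^k_{t+1})$ for $k<i$, and on $q^i_t$. The last two items are generated from that past, the moves of the agents $k<i$, and private randomness. Since the noise is individual, $s^i_{t+1}$ still has conditional law $P^i_t$. Hence the conditional law of $(s^i_{t+1},\ts^i_{t+1})$ is the chosen coupling of $P^i_t$ and $q^i_t$. This proves the first claim. It also gives
\[
\E\,d(s^i_{t+1},\ts^i_{t+1})=\E\,W_1(P^i_t,q^i_t)\le\E\,W_1(P^i_t,\tilde P^i_t)+\E\,W_1(q^i_t,\tilde P^i_t).
\]
Combining this with \eqref{eq:track},
\[
\E\big[c_t(s^i_t,a^i_t)+L_{t+1}d(s^i_{t+1},\ts^i_{t+1})\big]
\le\E\big[c_t(\ts^i_t,\ta^i_t)+L_td(s^i_t,\ts^i_t)\big]+L_{t+1}\E\,W_1(q^i_t,\tilde P^i_t).
\]
We have $s^i_0=\ts^i_0$, and all terms are nonnegative. Induction on $t$ yields
\[
\E\Big[\sum_{t<T}c_t(s^i_t,a^i_t)+L_Td(s^i_T,\ts^i_T)\Big]\le\E\sum_{t<T}c_t(\ts^i_t,\ta^i_t)+\sum_{t<T}L_{t+1}\E\,W_1(q^i_t,\tilde P^i_t).
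\]
By \eqref{eq:birkhoff} and Assumption~\ref{as:track},
\[
\K[g_T](\mu_T,\nu)\le\frac1N\sum_i\big[g_T(\ts^i_T,y^i)+L_Td(s^i_T,\ts^i_T)\big].
\]
Averaging the previous inequality over $i$ now gives \eqref{eq:tracking}.
\end{proof}

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with Part~II, since Part~I uses it.

\begin{proof}[Proof of Part II]
By the first claim of Lemma~\ref{lem:tracking}, the shadow trajectories have the law prescribed by $Q$. For the analysis, draw $\by$ from $Q$ given these trajectories. Since $y^i\sim\gamma^i$, shadow $i$ together with $y^i$ has law $R^i$. The first term of \eqref{eq:tracking} is therefore $\frac1N\sum_i\cost(R^i)$.

The density of $Q$ with respect to $\bigotimes_iR^i$ is $\Sigma(\by)/\prod_i\gamma^i(\{y^i\})$. Hence
\[
\KL\Big(Q\,\Big\|\bigotimes_iR^i\Big)=\KL\Big(\Sigma\,\Big\|\bigotimes_i\gamma^i\Big)\eqqcolon\mathcal I<\infty .
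\]
Under $\bigotimes_iR^i$, the law of $\ts^i_{t+1}$ given the earlier coordinates in \eqref{eq:order} is $\tilde P^i_t$, by independence and the definition of a plan. Apply the chain rule for relative entropy in the order \eqref{eq:order}, and drop the nonnegative terms of the actions and of $\by$. This gives
\[
\sum_{i,t}\iota^i_t\le\mathcal I,\qquad\text{where }\ \iota^i_t=\E_Q\,\KL(q^i_t\|\tilde P^i_t).
\]
Because the $i$th marginal of $Q$ is $R^i$, the law of $\ts^i_{t+1}$ given only $(\ts^i_t,\ta^i_t)$ is $\tilde P^i_t$ under $Q$ as well. So Lemma~\ref{lem:pinsker} applies. Together with the Cauchy--Schwarz inequality, it gives
\begin{equation}\label{eq:total}
\frac1N\sum_{i,t}L_{t+1}\E_Q\,W_1(q^i_t,\tilde P^i_t)\le\frac1N\sum_{i,t}L_{t+1}\sigma_t\sqrt{2\iota^i_t}\le\frac1N\sqrt{NV}\sqrt{2\mathcal I}.
\end{equation}
This proves \eqref{eq:policy}. To reach $\B+\varepsilon$, choose $\gamma$ and the plans $R^i$ to be $\varepsilon/2$-optimal, and let $\Sigma$ attain $C(\gamma)$.
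\end{proof}

\begin{proof}[Proof of Part I]
Part~II gives $J^N\le\B$. Lemma~\ref{lem:matching} gives $\B\le\U+\sqrt{2V\kappa}$. If $\by$ is an optimal assignment for $\K[j_0]$ and $\gamma^i=\delta_{y^i}$, then $C(\gamma)=0$ and $U(\gamma)=\K[j_0]$. So $\B\le\K[j_0]$.

It remains to prove $\U\le J^N$, which we do for every noise model. Fix a policy. Let $\by$ be the first assignment, in a fixed ordering, that attains $\K[g_T](\mu_T,\nu)$ in \eqref{eq:birkhoff}. Let $R^i$ be the joint law of the trajectory of agent $i$ and $y^i$. Given the past of the fleet, $s^i_{t+1}$ has law $P_t(\cdot\,|\,s^i_t,a^i_t)$. By the tower property, the same holds given the past of agent $i$ alone, so $R^i$ is a plan. The laws of the $y^i$ average to $\nu$. The cost of the policy is thus $\frac1N\sum_i\cost(R^i)\ge\U$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:salt}}

\begin{proof}
Let $R$ be a plan with $s_0=s$ and $y\sim p$. Let $q_t$ be the law of $s_{t+1}$ given $(h_t,y)$, and abbreviate $P_t(\cdot\,|\,s_t,a_t)$ to $P_t$. By \eqref{eq:bellman} and Assumption~\ref{as:lip},
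\[
j_t(s_t,y)\le c_t(s_t,a_t)+\int j_{t+1}(x,y)\,q_t(\mathrm dx)+L_{t+1}W_1(q_t,P_t).
\]
The integral has expectation $\E\,j_{t+1}(s_{t+1},y)$. Taking expectations and iterating gives
\[
\int j_0(s,z)\dd p(z)\le\cost(R)+\sum_tL_{t+1}\E\,W_1(q_t,P_t).
\]
We have $\E\,\KL(q_t\|P_t)=I(y;s_{t+1}\,|\,h_t)$, and by the chain rule these terms sum to at most $H(p)$. Lemma~\ref{lem:pinsker} and the Cauchy--Schwarz inequality bound the last sum in the display by $\sqrt{2VH(p)}$. Hence
\[
\int j_0(s,z)\dd p(z)\le u(s,p)+\sqrt{2VH(p)} .
\]
Apply this to the pairs $(\bar s^i,\gamma^i)$ and average over $i$. By \eqref{eq:birkhoff} and the concavity of $\sqrt H$, we get $\K[j_0]\le U(\gamma)+\sqrt{2VH(\nu)}$ for every $\gamma$. This is the first inequality. The second was proved above, and the third is \cite[Corollary~3.3]{salt}. Example~\ref{ex:walsh} shows that the constant is optimal.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:population}}

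\begin{proof}
Fix a population control and $\varepsilon>0$. Let $\eta$ be an $\varepsilon$-optimal coupling for $\K[g_T](\mu_T,\nu)$, chosen as a universally measurable function of $\mu_T$ \cite[Proposition~7.50]{bs}. By Section~\ref{sec:population}, the mean measure $\E\lambda_t$ has first marginal $\E\mu_t$, and the kernel $P_t$ maps it to $\E\mu_{t+1}$. Also $\E\eta$ couples $\E\mu_T$ and $\nu$.

Disintegrate each $\E\lambda_t$, and $\E\eta$, with respect to the state. The resulting kernels define a Markov plan with $s_0\sim\mu$, $(s_t,a_t)\sim\E\lambda_t$ and $(s_T,y)\sim\E\eta$. Its cost exceeds that of the control by at most $\varepsilon$. Conditioning on $s_0=\bar s^i$ gives plans $R^i$ with the same average cost, whose target laws average to $\nu$. Hence $\U\le J$.
\end{proof}

\section{Proofs of Section~\ref{sec:algorithm}}\label{app:computation}

\subsection{Proof of Theorem~\ref{thm:poly}}

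We use the theorem of Jerrum, Sinclair and Vigoda~\cite{jsv}: the permanent of a nonnegative rational matrix can be estimated within a factor $1\pm\delta$, with probability at least $1-\delta$, in time polynomial in its bit length and $1/\delta$. Step~2 below is an instance of the reduction from entropy maximization to counting \cite{singh}.

\begin{proof}
Let $\delta\in(0,1)$ be a rational number, to be fixed at the end.

\head{Step 1: Plans.}
Consider nonnegative variables $\lambda^i_t(s,a)$ and $\eta^i(s,z)$. Require that $\lambda^i_0$ have state marginal $\delta_{\bar s^i}$, and that $P_t$ map $\lambda^i_t$ to the state marginal of $\lambda^i_{t+1}$, or of $\eta^i$ if $t=T-1$. Require also $\sum_{i,s}\eta^i(s,z)=n_z$. Minimize $\frac1N\sum_i(\sum_t\langle c_t,\lambda^i_t\rangle+\langle g_T,\eta^i\rangle)$.

The marginals of any plans admissible for $\U$ form a feasible point of the same cost. Conversely, every feasible point disintegrates into Markov plans. So this linear program has value $\U$, and it yields optimal Markov plans in polynomial time.

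Modify each plan so that, with probability $\delta$, its target is replaced by an independent sample from $\nu$. Call the resulting plans $R^i$. Their average cost is at most $\U+\delta\bar c$, and their target laws form a fractional assignment with $G_{ik}\ge\delta/N$. Take $M$ and $\Sigma$ from Lemma~\ref{lem:matching}, and let $Q$ be the corresponding shadow law.

\head{Step 2: Weights.}
For $\theta\in\mathbb R^{N\times N}$ let $F(\theta)=\log\per(e^\theta)-\langle\theta,G\rangle$, with the exponential taken entrywise. The function $F$ is convex, and its gradient is the marginal matrix of $\Pi_{e^\theta}$ minus $G$. So $\theta^*=\log M$ minimizes $F$, and a direct computation gives
\[
F(\theta)-F(\theta^*)=\KL(\Pi_M\|\Pi_{e^\theta}).
\]
All terms in \eqref{eq:weights} are nonnegative, so every entry of $\theta^*$ lies in $[-N^2(1+\log N)/\delta,\,0]$. Let $D$ be the Euclidean diameter of the corresponding box.

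The gradient has norm at most $N$, and the marginals of $\Pi_{e^\theta}$ are ratios of permanents. On the box, the gradient can therefore be estimated to any inverse polynomial error $\zeta\le1$. After $k$ steps of projected gradient descent with these estimates, the averaged iterate is within $2ND/\sqrt k+D\zeta$ of optimal. After rounding, we obtain in time polynomial in the input length and $1/\delta$ a positive rational matrix $M'$ such that $\KL(\Pi_M\|\Pi_{M'})\le2\delta^2$, except with probability $\delta$. The failure event adds at most $\delta\bar c$ to the expected cost, so we condition on a successful outcome $M'$.

Define $Q'$ like $Q$, with $\Pi_{M'}$ in place of $\Pi_M$. By Pinsker's inequality, $\TV(Q,Q')\le\delta$.

\head{Step 3: Sampling.}
The $Q'$-probability that the shadows begin with partial trajectories $h^1,\dots,h^N$ is
\[
\per\Big(M'_{ik}\,R^i(h^i\,|\,y=z^k)\Big)_{i,k}\Big/\per M' .
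\]
The entries are computed by backward recursion, since the plans are Markov. Thus the $Q'$-conditional law of each shadow action or state can be estimated within $\delta$ in total variation, except with probability $\delta$. Run Algorithm~\ref{alg} with these estimates, using any fixed law where an estimate is undefined. The optimal couplings are found by linear programming. For the analysis only, draw $\by$ from its exact $Q'$-conditional law, or take any assignment if the history has probability zero.

\head{Step 4: Errors.}
There are $2NT$ approximate draws. Coupling them one at a time with exact draws shows that the law of the generated shadows and assignment is within $4NT\delta$ of $Q'$ in total variation. It is hence within $5NT\delta$ of $Q$. So the first term of \eqref{eq:tracking} is at most $\U+O(NT\delta\bar c)$.

For one state coordinate, let $q$, $q'$ and $\hat q$ be its conditional law under $Q$, its conditional law under $Q'$, and the estimate. We have $\E_Q\TV(q,q')\le2\,\TV(Q,Q')\le2\delta$, and $W_1\le\diam(S)\,\TV$. Replace $\hat q$ by $q'$, then the law of the history by $Q$, and then $q'$ by $q$. This gives
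\[
\E\,W_1(\hat q,\tilde P^i_t)\le\E_Q\,W_1(q,\tilde P^i_t)+O(NT\delta)\diam(S).
\]
By \eqref{eq:total} and Lemma~\ref{lem:matching}, the second term of \eqref{eq:tracking} is at most $\sqrt{2V\kappa}+O(NT\delta\bar c)$. It suffices to let $\delta$ be a small constant multiple of $\varepsilon/(NT\bar c)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

An instance of three-dimensional matching consists of disjoint sets $X_0,X_1,X_2$ of size $n$ and a set $\mathcal E$ of triples, each with one element in every $X_r$. A matching is a set of disjoint triples. Petrank~\cite{petrank} proved that there are constants $k_0$ and $\eta_0>0$ such that, when each element lies in at most $k_0$ triples, it is NP-hard to distinguish instances with a matching of size $n$ from instances in which all matchings have size at most $(1-\eta_0)n$.

\begin{proof}
\textbf{Step 1: Making triples almost disjoint.}
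For each triple $e=\{x_0,x_1,x_2\}$, with $x_r\in X_r$, add new elements $e_r\in X_{r+1}$ and $e'_r\in X_{r+2}$ for $r=0,1,2$, with indices modulo $3$. Replace $e$ by the three outer triples $\{x_r,e_r,e'_r\}$ and the two inner triples $\{e_0,e_1,e_2\}$ and $\{e'_0,e'_1,e'_2\}$.

Every inner triple meets every outer one. So a matching contains either all three outer triples of $e$ or at most two of the five, and the two inner triples use no original element. Hence both $n$ and the maximum matching size grow by exactly twice the original number of triples. We may therefore assume that distinct triples share at most one element, with gap $\eta=\eta_0/(1+2k_0)$.

\head{Step 2: The control problem.}
The $N=2n$ targets are the elements of $X_1\cup X_2$. A state is a pair $(\ell,\xi)$, with label $\ell\in X_0\cup\mathcal E$ and position $\xi\in\{-T,\dots,T\}$. Two agents start at $(x,0)$ for each $x\in X_0$. The actions are the triples. At time $0$, action $e$ turns a label $x\in X_0\cap e$ into $e$. Labels never change otherwise. At every step the position moves by an independent fair sign, clipped to its range. Clipping never occurs on trajectories that start at $0$.

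There is no stage cost. With $\Lambda=2NT+1$, let
\[
g_T((\ell,\xi),z)=
\begin{cases}
T+\xi&\text{if }\ell\in\mathcal E\text{ and }z\in\ell\cap X_1,\\
T-\xi&\text{if }\ell\in\mathcal E\text{ and }z\in\ell\cap X_2,\\
\Lambda&\text{otherwise.}
\end{cases}
\]
For the metric $|\xi-\xi'|+\Lambda\one[\ell\ne\ell']$, both $g_T$ and the dynamics are $1$-Lipschitz in the state. So Assumption~\ref{as:track} holds with $L_t=1$. Also $\sigma_t\le1$ and $\bar c=O(NT^2)$.

\head{Step 3: The cost of a policy.}
Only the actions at time $0$ matter, and we may take them to be deterministic. Regard an agent labeled by a triple as an edge between the two targets in that triple. This defines a bipartite multigraph on the targets. Call an assignment \emph{proper} if every agent is an edge and receives one of its endpoints. If there is none, the cost per agent is at least $\Lambda/N>T$.

Otherwise the optimal assignment is always proper, since a proper one has total cost at most $2NT<\Lambda$. Each component then has as many edges as vertices, so it has exactly one cycle, of even length $k\ge2$. Removing leaves one by one shows that the targets of the edges off the cycle are forced. Each such agent pays $T$ in expectation. The cycle can be assigned in two ways, and switching between them reverses the sign of $\xi$ in the cost of each of its $k$ agents. Together these agents pay $kT-\E|\Xi_{kT}|$ in expectation, where $\Xi_r$ is a sum of $r$ independent fair signs.

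An agent on a $k$-cycle thus saves $b_k=\E|\Xi_{kT}|/k$ on average. The standard estimates
\[
\sqrt r\ \le\ \E|\Xi_{2r}|=2r\binom{2r}{r}4^{-r}\ \le\ 2\sqrt{r/\pi}
\]
give $b_2\ge\sqrt T/2$ and, for even $k\ge4$,
\[
b_k\le\sqrt{T/(2\pi)}\le b_2-\sqrt T/10 .
\]

\head{Step 4: The gap.}
Suppose that there is a matching of size $n$. Let both agents of each $x\in X_0$ choose the matched triple that contains $x$. All agents then lie on $2$-cycles, so $J^N\le T-b_2$.

Conversely, two agents on a $2$-cycle chose triples that share two elements. By Step~1 they chose the same triple, so they are the two agents of one $x\in X_0$. Different $2$-cycles use different targets and different $x$, so their triples form a matching. If all matchings have size at most $(1-\eta)n$, then at least $\eta N$ agents lie on no $2$-cycle. By Step~3,
\[
J^N\ge T-b_2+\eta\sqrt T/10 .
\]
Take $c_*=\eta/30$. An approximation of $J^N$ within $c_*\sqrt T$ distinguishes the two cases. So does a polynomial-time controller with expected cost at most $J^N+c_*\sqrt T$. Its realized cost is polynomially bounded, so polynomially many simulations estimate its mean within $c_*\sqrt T/2$ with high probability.
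\end{proof}

\end{document}
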